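# Finding an ε-approximate Solution of Convex Programs with Many Multiplicative Constraints by Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convex program with $m$ additional constraints, each requiring a product of two positive convex functions to be at most one. Suppose that the mean of the $j$th pair of factors is at most $\cosh L_j$ on the convex region, and that some point satisfies the $j$th constraint with slack $s_j>0$ for every $j$. We give a randomized procedure which solves a number of convex programs polynomial in $m$ and $\max_j 1/L_j$. Without knowing the slacks, it finds a feasible solution at least as good as that point with probability at least $\prod_j(1+500L_j/\sqrt{s_j})^{-1}$. For slacks up to $1/20$, this is best possible among methods which access the region through convex programs, apart from the constant and polynomial factors. A second procedure finds an ε-approximate solution with no assumption on the slacks. For a fixed range of the factors and small ε, it needs exponentially fewer convex programs in the worst case than any branch-and-bound method based on boxes.

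## 1 Introduction

We consider the problem

$$(P)\qquad \begin{array}{ll}\text{minimize} & f_0(x)\\ \text{subject to} & x\in X,\quad f_{1j}(x)\cdot f_{2j}(x)\le 1\quad (j=1,\dots,m).\end{array}$$

Here $X\subset R^n$ is compact and convex, all functions are continuous and convex on $X$, and the $f_{ij}$ are positive. A point of $X$ is *ε-feasible* if all its products are at most $1+\epsilon$. It is an *ε-approximate solution* if, in addition, its objective value does not exceed the optimum value of $(P)$.

The case $m=1$ was studied by Kuno and Konno [6], Thach and Burkard [9] and Yamamoto [10]. It is NP-hard even for linear data, by Matsui [7]. Yamamoto covers the relevant arc of the hyperbola by chords and solves one convex program for each chord. If the ends of the arc have ratio $R$, his Lemma 3.1(g) shows that about $\ln R/(2\sqrt\epsilon)$ chords suffice.

For $m$ constraints these numbers multiply. A constraint that can be violated by more than ε at least doubles the size of the covering, even if it is far from active at the solution. We ask how much a constraint really has to cost.

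Assume that numbers $L_j>0$ are known with

$$\tfrac12\big(f_{1j}(x)+f_{2j}(x)\big)\le\cosh L_j\quad\text{for all }x\in X. \tag{1.1}$$

Then $V_j=\sinh^2L_j$ bounds the violation of constraint $j$ on $X$. Condition (1.1) can always be arranged (Section 2). Call $s_j=1-f_{1j}(x^*)f_{2j}(x^*)$ the *slack* of a point $x^*$. We prove the following.

* **Upper bound** (Theorem 4.1). Constraint $j$ multiplies the expected work by at most $1+500L_j/\sqrt{s_j}$, where the $s_j$ need not be known. For an ε-approximate solution, $s_j$ is essentially replaced by $s_j+\epsilon$. Thus an active constraint costs a factor $O(1+L_j/\sqrt\epsilon)$, while any number of inactive constraints together cost only $\exp O(\sum L_j/\sqrt{s_j})$.

* **Lower bound** (Theorem 5.3). For all $L_j>0$ and $0<s_j\le1/20$, a method which accesses $X$ through convex programs must pay the factors $1+L_j/(100\sqrt{s_j})$, up to an overall factor $O(m)$. For explicitly given linear data, the exponential dependence on $\sum L_j/\sqrt{s_j}$ is necessary under the exponential time hypothesis.

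* **Worst case** (Section 6). Let every constraint have range $R$, and let ε be small. Branch-and-bound over boxes needs about $(\ln R/\sqrt{4\epsilon})^m$ boxes. A random walk needs about $(\ln R/\sqrt{2\pi\epsilon})^m$ convex programs. No method of the above kind can go below about $(\ln R/\sqrt{2\pi e\epsilon})^m$.

The closest earlier work is that of Brakensiek and Guruswami [2], who extend Schöning's random walk [8] to linear programs with a 0–1 solution. For a finite union of intervals $E\subseteq[0,1]$ containing 0 and 1, they find a solution in $E^n$ in time $(2-\mathrm{measure}(E))^n$ times a polynomial. We take two ideas from them: a separating hyperplane chooses the coordinate to be changed, and progress is measured by a product over the coordinates. In their setting each coordinate of the hidden solution has one of two known values. Here it ranges over a continuum, at an unknown distance from the forbidden region. Our main new device is a schedule of weights which is efficient for all these distances at once.

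As in [10], we count convex programs and assume that they are solved exactly. Our procedures are of Monte Carlo type and give no certificate of optimality. We have not optimized the constants 500 and 100.

## 2 Convex Subproblems and Multipliers

To arrange (1.1), multiply the two factors of constraint $j$ by reciprocal constants so that they have the same minimum on $X$. Choose $L_j>0$ with

$$f_{1j}(x)\ge e^{-L_j},\quad f_{2j}(x)\ge e^{-L_j}\quad\text{for all }x\in X. \tag{2.1}$$

The number $e^{2L_j}$ plays the role of $\xi_{max}/\xi_{min}$ in [10]. At a feasible point we have $f_{1j}=e^t$ and $f_{2j}\le e^{-t}$ for some $t\in[-L_j,L_j]$. Hence the convex inequality in (1.1) holds there, and it may be added to the definition of $X$.

For a scalar θ let

$$g_j(x,\theta)=\tfrac12\big(e^{-\theta}f_{1j}(x)+e^{\theta}f_{2j}(x)\big)-1 ,$$

and for $\theta\in R^m$ consider the convex program

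$$(P(\theta))\qquad \begin{array}{ll}\text{minimize} & f_0(x)\\ \text{subject to} & x\in X,\quad g_j(x,\theta_j)\le0\quad(j=1,\dots,m).\end{array}$$

Let $v(\theta)$ be its optimum value, which is $+\infty$ if it is infeasible.

**Lemma 2.1** *For every $\theta\in R^m$ the following hold.*

*(a) Every feasible solution of $(P(\theta))$ is feasible for $(P)$.*

*(b) There is $\lambda\ge0$ with $\sum_j\lambda_j=1$ such that $\sum_j\lambda_jg_j(x,\theta_j)\ge0$ for all $x\in X$ with $f_0(x)<v(\theta)$.*

Proof: Part (a) is the inequality of arithmetic and geometric means. For (b) we use the following theorem [4]: if finitely many convex functions are nowhere simultaneously negative on a convex set, then some convex combination of them is nonnegative on that set. Apply it on $\{x\in X\mid f_0(x)<v(\theta)\}$. □

We call λ a *multiplier*, and regard finding one as part of solving $(P(\theta))$. A nonzero Lagrange multiplier or a dual certificate of infeasibility gives one after normalization.

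## 3 The Cost of a Single Constraint

In this section we fix one constraint and drop its index. Let $x^*\in X$ have slack $s>0$. Write $g(\theta)=g(x^*,\theta)$ and define

$$a=\frac{L}{\sqrt s},\qquad y=1-\frac{\min\{g(L),g(-L)\}}{V}.$$

Let $p$ be the probability that $g(\theta)<0$ when θ is uniform on $[-2L,2L]$.

**Lemma 3.1** *Under (1.1) the following hold.*

*(a) One of $g(L),g(-L)$ equals $V(1-y)$, and the other is at most $V(1+y)$.*

*(b) $\frac12\sqrt{1+s/V}\le y<1+1/V$.*

*(c) $p\ge\frac14\min\{1,1/a\}$.*

Proof: Put $A=(f_1+f_2)/2$ and $Q=|f_1-f_2|/2$ at $x^*$. By (1.1),

$$g(L)+g(-L)=2(A\cosh L-1)\le2V,$$

which gives (a). The upper bound in (b) follows from $g>-1$.

For the lower bound, note that $A^2=1-s+Q^2$, so $0\le Q\le\sqrt{V+s}$. Moreover

$$\min\{g(L),g(-L)\}=\sqrt{(1+V)(1-s+Q^2)}-Q\sqrt V-1 .$$

The right side is convex in $Q$. Put $\rho=\sqrt{1+s/V}\ge1$. At $Q=0$ the value is at most $(V-s)/2=V(1-\rho^2/2)$, and at $Q=\sqrt{V+s}$ it is $V(1-\rho)$. Both are at most $V(1-\rho/2)$, which proves (b).

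For (c), define ℓ by $\tanh\ell=\sqrt s$, so that $\ell\ge\sqrt s$. Write $(f_1,f_2)=(e^t,e^{-t})/\cosh\ell$, where by symmetry $t\ge0$. Then $g(\theta)<0$ exactly when $|t-\theta|<\ell$. By (1.1), $\cosh t\le\cosh L\cosh\ell$, so $t\le L+\ell$. Thus $u=\max\{t-\ell,0\}$ lies in $[0,L]$. The interval $(u,u+\min\{\ell,L\})$ is contained in $[-2L,2L]$, and $g$ is negative on it. □

We now define the schedule. Let $K=1+\lceil1/V\rceil$. The constraint passes through the states

$$(K,+),\ (K,-),\ (K-1,+),\ (K-1,-),\ \dots,\ (2,+),\ (2,-),\ \textit{fixed}.$$

In state $(k,\pm)$ it uses $\theta=\pm L$ and has *weight* $c=(k^2-1)V$. On becoming fixed it draws θ uniformly from $[-2L,2L]$ and keeps it. The schedule does not depend on $x^*$.

For the analysis we attach a number φ to the constraint. Write $r_+=\max\{r,0\}$.

* Initially $\varphi=1$.
* On leaving a state with parameter θ and weight $c$, we multiply φ by $(1+g(\theta)/c)_+$.
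* On becoming fixed, we further multiply φ by $1/p$ if the new θ has $g(\theta)<0$, and by 0 otherwise.

**Lemma 3.2** *At all times $\varphi\le1+500a$.*

Proof: By Lemma 3.1(a), each of the two factors belonging to the index $k$ is at most $(k^2+y)/(k^2-1)$. Their product is at most

$$\Big(\frac{k^2}{k^2-1}\Big)^2\Big(1-\frac{y^2}{k^4}\Big)_+ . \tag{3.1}$$

By telescoping, $\prod_{k=i}^Kk^2/(k^2-1)\le i/(i-1)$ for $i\ge2$.

Suppose first that the constraint is not fixed. Then for some $i$ with $3\le i\le K+1$, the number φ consists of both factors for each $k\ge i$ and at most one factor for $k=i-1$. Hence

$$\varphi\le\frac{i}{i-2}\Big(1+\frac{y}{(i-1)^2}\Big)\prod_{k=i}^K\Big(1-\frac{y^2}{k^4}\Big)_+ . \tag{3.2}$$

We may assume $\varphi>0$. Then $y<i^2$; for $i=K+1$ this follows from $y<K$. Therefore $\varphi\le3(1+9/4)<10$.

For a second estimate put $u=y/i$. We have $\sum_{k=i}^Kk^{-4}\ge(i^{-3}-(K+1)^{-3})/3$, together with $y<K$, $i-2\ge i/3$ and $i-1\ge2i/3$. So (3.2) gives

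$$\ln\varphi\le\frac2{i-2}+\frac y{(i-1)^2}-\frac{y^2}{3i^3}+\frac1{3y}\le\frac1y\Big(6u+\frac94u^2-\frac13u^3+\frac13\Big)\le\frac{46}y .$$

The last step holds because on $u\ge0$ the cubic is largest at $u=(9+\sqrt{177})/4$, where it is below 46. Now use $\varphi<10$ when $y\le20$. When $y>20$, use $e^r\le1+9r/2.3$ for $0\le r\le2.3$. We obtain

$$\varphi\le\min\{10,\ 1+180/y\}. \tag{3.3}$$

Suppose next that the constraint is fixed. If $y\ge4$, then $\varphi=0$ by (3.1) with $k=2$. If $y<4$, then (3.1) and Lemma 3.1(c) give

$$\varphi\le4/p\le16\max\{1,a\}. \tag{3.4}$$

If $a\ge1$, the assertion follows from (3.3) and (3.4). If $a<1$, then $L<1$ and so $\sqrt V\le1.2L$. Lemma 3.1(b) now gives $1/y\le2.4a$. Hence (3.3) is at most $1+432a$. Also $y<4$ implies $a>1/10$, so (3.4) is at most $1+500a$. □

## 4 Random Search Method

In the following procedure every constraint follows its own schedule. The multiplier decides only which constraint moves next. We denote the incumbent by $w$.

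**Procedure S**

S1: Put each constraint $j$ in its first state.

S2: Solve $(P(\theta))$ for the current $\theta=(\theta_1,\dots,\theta_m)$ and obtain a multiplier λ. If there is an optimum solution and it is the best so far, store it as $w$.

S3: Let $U$ be the set of constraints which are not fixed. If $\lambda_j=0$ for all $j\in U$, then stop.

S4: Choose $j\in U$ with probability proportional to $\lambda_jc_j$, where $c_j$ is its current weight. Move $j$ to its next state and go to S2.

**Theorem 4.1** *Under (1.1), Procedure S solves at most $1+2\sum_j\lceil1/V_j\rceil$ convex programs. Let $x^*\in X$ be any point whose slacks $s_j$ are all positive. With probability at least*

$$\prod_{j=1}^m\Big(1+\frac{500L_j}{\sqrt{s_j}}\Big)^{-1}$$

*the procedure ends with a feasible solution $w$ of $(P)$ such that $f_0(w)\le f_0(x^*)$.*

Proof: Constraint $j$ moves at most $2\lceil1/V_j\rceil$ times, which gives the first assertion.

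Call an iteration a *hit* if $v(\theta)\le f_0(x^*)$. By Lemma 2.1(a), one hit is enough. Let $\varphi_j$ be the number attached to constraint $j$ in Section 3, and let $\Phi=\prod_j\varphi_j$.

Consider an iteration which is not a hit and at which $\Phi>0$. Write $g_j=g_j(x^*,\theta_j)$. Lemma 2.1(b) gives $\sum_j\lambda_jg_j\ge0$. Since $\Phi>0$, every fixed constraint has $g_j<0$. Hence λ is not supported on the fixed constraints, so the procedure does not stop. For the same reason $\sum_{j\in U}\lambda_jg_j\ge0$.

Put $Z=\sum_{j\in U}\lambda_jc_j$, and let $\Phi'$ be the value of Φ after S4. The extra factor applied when a constraint becomes fixed has mean one. Therefore, conditionally on the past,

$$E[\Phi']=\Phi\sum_{j\in U}\frac{\lambda_jc_j}Z\Big(1+\frac{g_j}{c_j}\Big)_+\ge\Phi\Big(1+\frac1Z\sum_{j\in U}\lambda_jg_j\Big)\ge\Phi .$$

The inequality $E[\Phi']\ge\Phi$ also holds when $\Phi=0$.

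Let τ be the first hit, or the last iteration if there is no hit. Since τ is bounded and Φ starts at one, we have $E[\Phi_\tau]\ge1$. We showed above that $\Phi_\tau=0$ if there is no hit. By Lemma 3.2,

$$1\le E[\Phi_\tau]\le\Pr(\text{hit})\prod_j\big(1+500L_j/\sqrt{s_j}\big).\qquad\square$$

**Corollary 4.2** *Assume (1.1), let $0<\epsilon\le1$, and let $s_j\ge0$ be the slacks of any optimum solution of $(P)$. By solving at most $1+2m\lceil1/\epsilon\rceil$ convex programs we obtain an ε-approximate solution with probability at least*

$$\prod_{j=1}^m\Big(1+\frac{710L_j}{\sqrt{s_j+\epsilon}}\Big)^{-1}.$$

Proof: Delete the constraints with $V_j\le\epsilon$, which hold within ε throughout $X$. If none remains, one convex program suffices. Otherwise divide the remaining factors by $\sqrt{1+\epsilon}$. Condition (1.1) is preserved, and the slacks become $(s_j+\epsilon)/(1+\epsilon)\ge(s_j+\epsilon)/2$. Now apply Theorem 4.1. □

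Suppose that $\sum L_j/\sqrt{s_j}\le W$, where the sum omits $q$ constraints which may be active. Under independent repetition, the expected number of convex programs solved until an ε-approximate solution appears is

$$O\Big(\frac m\epsilon\,\big(1+710\max_jL_j/\sqrt\epsilon\big)^q\,e^{710W}\Big).$$

For fixed $q$ and $W=O(\ln m)$, this is polynomial in $m$, $1/\epsilon$ and $\max_jL_j$. No assumption is made on the dimension of $X$ or on how it couples the constraints.

## 5 Lower Bounds

We give the competing method much more freedom than Procedure S uses. The functions are known and affine. The set $X$ is cut out of a known polytope $D\subset R^d$ by finitely many unknown linear inequalities.

In a *call*, the method names any closed convex set $C$ and any convex function $h:R^d\to R$. A solver returns a minimizer of $h$ on $X\cap C$, or reports that this set is empty. As a certificate it also returns some of the unknown inequalities, which on $D\cap C$ already give the same optimum value. The solver may choose any valid answer, and all other computation is free. A multiplier for the returned subsystem is also a multiplier for $X$, so our procedures fit this model.

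Let $F\subseteq D$ be closed and let $z$ be a random point of $D$. We say that $(D,F,z)$ has *strength* $H$ if for each $u\in F$ there is an affine function ψ with

$$E\,e^{\psi(z)}\le1\quad\text{and}\quad\psi(u)>H .$$

Strengths add under Cartesian products with independent random points, since we may add the functions ψ. The next lemma is an argument of Helly type, of the kind used in the information complexity of mixed-integer programs [1].

**Lemma 5.1** *Let $(D,F,z)$ have strength $H$. For every randomized method making at most $N$ calls, there are a solver and a polytope $X\subseteq D$ containing a possible value of $z$, such that the method outputs a point of $X\cap F$ with probability at most $(N+1)(d+1)e^{-H}$.*

Proof: By compactness, finitely many functions ψ serve all of $F$. Let $X_0\subseteq D$ be defined by the corresponding inequalities $\psi\le H$. Then $X_0\cap F=\emptyset$. Let $X_z\supseteq X_0$ be defined by those inequalities which $z$ satisfies. By Markov's inequality, $z$ violates any one of them with probability at most $e^{-H}$.

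Consider a call on $X_0$ with optimum value $v\le+\infty$. The convex set $\{u\in D\cap C\mid h(u)<v\}$ misses $X_0$. By Helly's theorem, at most $d+1$ of the inequalities already exclude it. The solver for $X_0$ returns these. If $z$ satisfies them, the same answer is valid for $X_z$, and we let the solver for $X_z$ give it.

Append to the method one more call, in which $C$ is its output point. Fix its random choices and run it on $X_0$. At most $(N+1)(d+1)$ inequalities are returned. If $z$ satisfies all of them, the run on $X_z$ is identical. The last call then shows that the output lies in $X_z$ only if it lies in $X_0$, so the output is not in $X_z\cap F$. Averaging over the random choices and over $z$ gives a value of $z$ as required. □

We use two kinds of triples.

**Lemma 5.2** *(a) Let $D=[-1,1]$, let $F$ be a closed subset disjoint from $[-1/2,1/2]$, and let $z=\pm1$ with equal probability. This triple has strength $1/8$.*

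*(b) For $L,\epsilon>0$ let*

$$D=\{u\in R^2\mid u_1,u_2\ge e^{-L};\ u_1+u_2\le2\cosh L\},\qquad F=\{u\in D\mid u_1u_2\le1+\epsilon\},$$

*and let $z=(e^t,e^{-t})$ with $t$ uniform on $[-L,L]$. This triple has strength $\ln(2L/\sqrt{2\pi e\epsilon})$.*

Proof: For (a) take $\psi(u)=\pm u/2-1/8$ and use $\cosh(1/2)\le e^{1/8}$. For (b) take

$$\psi(u)=\ln\frac{2L}{\sqrt{2\pi\epsilon}}-\frac1\epsilon\Big(\frac{e^{-\theta}u_1+e^\theta u_2}2-1\Big).$$

Since $\cosh(t-\theta)-1\ge(t-\theta)^2/2$, we have $E\,e^{\psi(z)}\le1$ for every θ. For $u\in F$ choose $\theta=\frac12\ln(u_1/u_2)$. The expression in parentheses is then at most $\sqrt{1+\epsilon}-1<\epsilon/2$. □

**Theorem 5.3** *Let $L_j>0$ and $0<s_j\le1/20$ be arbitrary, and let them be known to the method. For every randomized method making at most $N$ calls, there are a solver and an instance of $(P)$ with the following properties. The instance has affine data, satisfies (1.1), and has a point with slacks at least $s_j$. The method finds a feasible solution with probability at most*

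$$2(N+1)(2m+1)\prod_{j=1}^m\Big(1+\frac{L_j}{100\sqrt{s_j}}\Big)^{-1}.$$

Proof: Let $f_0=0$ and $a_j=L_j/\sqrt{s_j}$. We form a product of triples in which $F$ is the set where the multiplicative constraints hold.

*Constraints with $a_j\ge4$.* Use Lemma 5.2(b) with $L=L_j$ and $\epsilon=s_j/(1-s_j)$, and let $f_{ij}=\sqrt{1-s_j}\,u_i$. Then (1.1) holds, the constraint defines $F$, and $z$ has slack $s_j$. The strength is

$$\ln\Big(2a_j\sqrt{(1-s_j)/(2\pi e)}\Big)\ge\ln(0.47a_j)\ge\ln(1+a_j/100).$$

*Constraints with $a_j<4$.* Put

$$b_j=\min\{L_j^2,s_j\},\qquad r_j=\tfrac12\sqrt{b_j/(b_j+s_j)}.$$

Then $a_j/12\le r_j\le1/2$. Divide these constraints greedily into groups with $1/2<\sum r_j\le1$, leaving a remainder with $\sum r_j\le1/2$. The number of groups is at least $\sum_{a_j<4}a_j/12-1/2$. For the remainder let both factors equal $1/2$.

Give each group one variable $u\in[-1,1]$. Divide $[-1/2,1/2]$ into intervals whose lengths are proportional to the $r_j$ of the group, and let $o_j$ be their midpoints. Define

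$$f_{1j}(u),\ f_{2j}(u)=\sqrt{1+b_j}\pm2\sqrt{b_j+s_j}\,(u-o_j).$$

These functions are positive because $3\sqrt{2s_j}<1$. They satisfy (1.1) because $1+b_j\le\cosh^2L_j$. Their product is $1+b_j-4(b_j+s_j)(u-o_j)^2$. It is at most $1-s_j$ at $u=\pm1$, and it exceeds one when $|u-o_j|<r_j$. The $j$th interval has length less than $2r_j$, so the group excludes all of $[-1/2,1/2]$. By Lemma 5.2(a) the group has strength $1/8$.

The total strength is at least $\sum_j\ln(1+a_j/100)-1/16$, and $d\le2m$. Lemma 5.1 completes the proof. □

The polytopes above may have exponentially many inequalities. For explicit data we use the randomized exponential time hypothesis [5]. It states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $n$ variables in time $e^{c_0n}$ times a polynomial.

**Proposition 5.4** *Assume this hypothesis and fix any $a>0$. Consider instances with explicit rational linear data which satisfy (1.1) with $L_j\le a$ and have a point with slacks at least $s_j=1/20$. No bounded-error algorithm finds a feasible solution of all such instances in time $\exp\big((c_0/7)\sum_jL_j/\sqrt{s_j}\big)$ times a polynomial in the input length.*

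Proof: Given a formula, represent its literals by $\pm x_i$. Let $X\subseteq[-1,1]^n$ require the three literals of each clause to have sum at least $-1$. Take an even $q\ge\max\{14,\sqrt2/a\}$. For every $i$ and every multiple $o$ of $1/q$ in $[-1/2,1/2]$, introduce a constraint with the factors

$$1+q^{-2}\pm(x_i-o)/2 .$$

Then (1.1) holds with $L_j=\sqrt2/q$, and $\sum_jL_j/\sqrt{s_j}\le7n$. A satisfying assignment gives a point of $X$ whose products are at most $(1+q^{-2})^2-1/16\le19/20$.

Conversely, the product exceeds one when $|x_i-o|\le1/(2q)$. So every feasible solution has all $|x_i|>1/2$. Each clause then has a positive literal, and the signs of the $x_i$ satisfy the formula. □

## 6 Comparison with the Branch-and-Bound Method

When all constraints may be active, the constant in each factor determines the exponential rate. In this section we assume (2.1) with all $L_j=L$, and put $R=e^{2L}$. Let $(P_\epsilon(\theta))$ be the program $(P(\theta))$ with every factor divided by $\sqrt{1+\epsilon}$. Its feasible solutions are ε-feasible. Define

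$$\eta=\frac m{m+1}\ln(1+\epsilon),\qquad B=1+\frac{2L}{\sqrt{2\pi\eta}},\qquad T=\Big\lceil\frac{2m}\eta(m\ln B+1)\Big\rceil .$$

**Procedure W**

W1: Choose the $\theta_j$ independently. Each equals $L$ with probability $1/(2B)$, equals $-L$ with probability $1/(2B)$, and is otherwise uniform on $[-L,L]$.

W2: Solve $(P_\epsilon(\theta))$, update the incumbent, and obtain a multiplier λ. If $T$ programs have been solved, then stop.

W3: Choose $j$ with probability $\lambda_j$. Add $\eta$ or $-\eta$ to $\theta_j$ with equal probability, and go to W2.

**Theorem 6.1** *Assume (2.1) with all $L_j=L$, and let $(P)$ be feasible. Procedure W finds an ε-approximate solution with probability at least*

$$\frac13\Big(1+\frac{\ln R}{\sqrt{2\pi\ln(1+\epsilon)}}\Big)^{-m}.$$

Proof: Let $x^*$ be an optimum solution and put $t_j=\ln f_{1j}(x^*)$. Then $t_j\in[-L,L]$ and $f_{2j}(x^*)\le e^{-t_j}$. Call an iteration a hit if its optimum value is at most $f_0(x^*)$. At any other iteration, Lemma 2.1(b) gives

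$$\sum_j\lambda_j\cosh(t_j-\theta_j)\ge\sqrt{1+\epsilon}.$$

Let $\varphi(u)=e^{-u^2/(2\eta)}$ and $\Phi=\prod_j\varphi(t_j-\theta_j)\le1$. We have the identity

$$\tfrac12\big(\varphi(u+\eta)+\varphi(u-\eta)\big)=e^{-\eta/2}\,\varphi(u)\cosh u .$$

Hence, after an iteration which is not a hit, W3 multiplies the conditional expectation of Φ by at least

$$\kappa=e^{-\eta/2}\sqrt{1+\epsilon}=e^{\eta/(2m)}.$$

Number the iterations $0,\dots,T-1$, and imagine that W3 is also performed after the last one. Then $\kappa^{-i}\Phi_i$, stopped at the first hit or at $i=T$, is a submartingale. Therefore

$$E[\Phi_0]\le\Pr(\text{hit})+\kappa^{-T}\le\Pr(\text{hit})+B^{-m}/e .$$

Put $I=\int\varphi=\sqrt{2\pi\eta}$. For $t\in[-L,L]$ we have $\int_L^\infty\varphi(t-\theta)\,d\theta\le\varphi(t-L)I/2$, and similarly at $-L$. So the distribution in W1 satisfies

$$E\,\varphi(t-\theta)=\frac{\int_{-L}^L\varphi(t-\theta)\,d\theta+\big(\varphi(t-L)+\varphi(t+L)\big)I/2}{2L+I}\ge\frac I{2L+I}=\frac1B .$$

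It follows that $\Pr(\text{hit})\ge(1-1/e)B^{-m}$. Replacing η by $\ln(1+\epsilon)$ changes $B^m$ by a factor of at most $(1+1/m)^{m/2}\le\sqrt e$. Finally, $(1-1/e)/\sqrt e>1/3$. □

We compare this with branch-and-bound. For $t\in[-L,L]^m$ let $\gamma(t)=(e^{t_j},e^{-t_j})_{j=1}^m$. A *box method* bounds a box $\Theta\subseteq[-L,L]^m$ by restricting the vector of factors to some convex set containing $\gamma(\Theta)$. It discards the box if this relaxation is infeasible or cannot improve an ε-feasible incumbent. It stops when the discarded boxes cover the cube. This includes all four relaxations of [10] and the convex hull relaxation, with any rule for splitting boxes.

The next proof counts by volume, much as one counts vertices in lower bounds for integer branch-and-bound [3].

**Proposition 6.2** *Let $\epsilon>0$, and define ℓ by $\sinh\ell=\sqrt\epsilon$. Among instances satisfying (2.1) with all $L_j=L$, the following hold.*

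*(a) On some instance, every box method discards at least $\frac12(\ln R/(2\ell))^m$ boxes.*

*(b) For every randomized method making at most $N$ calls, there are a solver and a feasible instance on which it finds an ε-feasible point with probability at most $(N+1)(2m+1)(\ln R/\sqrt{2\pi e\epsilon})^{-m}$.*

Proof: Take $\ell'=2^{1/m}\ell$. Let the factors be the coordinates on the convex set

$$X=\Big\{u\in[e^{-L},e^L]^{2m}\ \Big|\ \sum_j\ln(u_{1j}u_{2j})\ge2m\ln\cosh\ell'\Big\}.$$

Since $\cosh^2\ell'>1+\epsilon$, there is no ε-feasible point. So a box is discarded only if its relaxation misses $X$.

Consider a discarded box with half-widths $\ell_j>0$. Its relaxation contains the midpoint of the images under γ of two opposite corners. The products at this midpoint are $\cosh^2\ell_j$. Hence $\sum_j\ln\cosh\ell_j<m\ln\cosh\ell'$. The function $r\mapsto\ln\cosh e^r$ is convex and increasing, so Jensen's inequality gives $\prod_j\ell_j<(\ell')^m=2\ell^m$. Comparing volumes proves (a).

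For (b), apply Lemma 5.1 to the product of $m$ copies of the triple in Lemma 5.2(b), with the coordinates as factors. □

For example, let $R=10$ and $\epsilon=0.01$. Up to polynomial factors, the worst-case count is at least $11.5^m$ for box methods and at most $10.3^m$ in expectation for Procedure W. It is at least $5.5^m$ for any method in the model of Section 5. For fixed $R$ and $\epsilon\to0$, the base of Procedure W is asymptotically $\sqrt{2/\pi}\approx0.80$ times the base in (a), and $\sqrt e$ times the base in (b). We do not know the exact optimal base.
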